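\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{exm}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BU}{\mathrm{BU}}

\begin{document}

\title{\textsc{Conditional Probability Systems and Ordered Surprises on Incomplete Domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dominiak, Kovach, and Tserenjigmid show that an updating rule defined on all nonempty subsets of a finite state space is a Conditional Probability System (CPS) exactly when it has an Ordered Surprises (OS) representation. We ask which families of conditioning events support this equivalence. For a finite family, on a state space of any size, it holds if and only if the family is \emph{linked} and has no \emph{hole}. Both conditions are purely combinatorial. The characterization extends to infinite families that satisfy a countability condition and a descending chain condition, neither of which can be dropped. For finite state spaces, we also determine which instances of the chain rule suffice for an OS representation and how many events it can take to refute one, and we show that deciding whether the equivalence holds is coNP-complete.

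\vspace{5mm}
\noindent\textbf{JEL Classification:} D01, D80, D83.
\end{abstract}

\newpage

\section{Introduction}

A decision maker (DM) who learns something she had ruled out cannot apply Bayes' rule to her prior. There are two standard ways to discipline her response. A Conditional Probability System (CPS) requires her beliefs after any two nested events to satisfy the chain rule (R\'enyi, 1955; Myerson, 1986). An Ordered Surprises (OS) representation gives her a ranked list of hypotheses, from which she takes the first that can explain what she saw. The main theorem of Dominiak, Kovach, and Tserenjigmid (2022) (henceforth, DKT) is that the two approaches coincide when the state space is finite and beliefs are specified after every nonempty event.

Beliefs are rarely specified so widely. A player conditions on her information sets, and a subject reports beliefs after the messages used in an experiment. We call the family of conditioning events the \emph{domain}. The equivalence is known to survive if the domain is closed under finite unions (Cs\'asz\'ar, 1955; R\'enyi, 1956), and to fail on some other domains. Our aim is a condition on the domain that is both necessary and sufficient.

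Our main result (Theorem \ref{main}) gives one for all \emph{regular} domains. These include every finite domain, every domain of finite events, and every countable domain closed under finite unions or under nonempty finite intersections. The state space is any measurable space whose singletons are measurable. On a regular domain, CPS and OS are equivalent if and only if the domain is \textbf{linked} and has no \textbf{hole}. Linkedness means that two events sharing a pair of states can be joined by a sequence of enlargements and reductions that keeps the pair and stays inside their union. A hole is a cycle of overlapping events that no event inside their union cuts across.

To see what these conditions exclude, consider an engineer who is sure that a machine is in order (state $o$), although it could have one of the faults $a,b,c,d$. Suppose three alarms signal $\{a,b\}$, $\{b,c\}$, and $\{c,a\}$. She may blame $a$ after the first, $b$ after the second, and $c$ after the third. The chain rule holds, because the alarms are null and not nested, yet no ranking of hypotheses explains her. These alarms form a hole. Suppose instead that two alarms signal $\{a,b,c\}$ and $\{a,b,d\}$. She may blame $a$ after one and $b$ after the other, since nothing links the two. The theorem says that, on a regular domain, every failure of the equivalence is due to one of these two patterns.

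Null events are the difficulty in proving sufficiency. With positive probabilities, the odds between two states can be carried along a linking sequence. In general, some event in the sequence may give both states probability zero, and the odds are then lost. We show that they can be recovered from the states that displaced them.

We obtain three further results for finite state spaces. Theorem \ref{tests} characterizes the sets of nested pairs on which the chain rule needs to be imposed. This strengthens DKT's theorem on the complete domain as well: three comparisons for each event with at least three states are enough, and fewer are not. Theorem \ref{size} shows that, among CPSs, the possible sizes of a smallest violation of OS are the lengths of the holes, together with two if the domain is not linked. Theorem \ref{hard} shows that deciding the equivalence is coNP-complete, so no criterion for it can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

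\subsection{Related Literature}

One strand of the literature derives an ordered representation from closure properties of the domain. The result for domains closed under finite unions is due to Cs\'asz\'ar (1955) and R\'enyi (1956). Spohn (1986) treats Popper measures, and Cerreia-Vioglio et al.\ (2021) treat stochastic choice from all finite menus. DKT's analysis is continued in Dominiak, Kovach, and Tserenjigmid (2023). Recently, Yang and Brandenburger (2026) show that closure under nonempty intersections makes a CPS consistent across any two events (their Theorem 3). They also show that a CPS of point masses on a union-closed family of finite sets comes from a linear order (their Proposition 5). We find the exact condition for the first conclusion on regular domains, and for the second on all families of finite sets. The three-alarm cycle above is essentially their Example 1.

A second strand allows any domain and strengthens the chain rule to a product identity along all cycles of events. This also goes back to Cs\'asz\'ar (1955). Related conditions appear in dynamic games (Siniscalchi, 2022) and in stochastic choice (Al\'os-Ferrer and Mihm, 2025; Rodrigues-Neto, Ryan, and Taylor, 2024b). Rodrigues-Neto, Ryan, and Taylor (2024a) reduce the number of identities needed for strictly positive rules. These results say when a given rule is representable. We use Cs\'asz\'ar's criterion as a tool and determine when the chain rule already implies it.

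The closest work in spirit is Caradonna (2020), who characterizes the domains on which the weak axiom of revealed preference implies that a choice correspondence is rationalizable. The absence of holes is essentially his covering condition, and the idea should be credited to him. We show that it also governs probabilistic rules with zeros. It is not enough for our problem, because the chain rule, unlike the weak axiom, compares only nested events. Linkedness is exactly what closes that gap.

\section{Model}

\subsection{Setup}

Let $S$ be a nonempty set of states and $\Sigma$ a $\sigma$-algebra on $S$ that contains all singletons. Measures are countably additive. If $0<\mu(E)<\infty$, we write $\BU(\mu,E)(A)=\mu(A\cap E)/\mu(E)$.

A \textbf{domain} is a nonempty family $\D\subseteq\Sigma\setminus\{\varnothing\}$. It is \emph{complete} if $\D=\Sigma\setminus\{\varnothing\}$. For $T\subseteq S$, let $\D_T=\{G\in\D: G\subseteq T\}$. An \textbf{updating rule} on $\D$ assigns to each $E\in\D$ a probability measure $P(\cdot|E)$ with $P(E|E)=1$. Thus all our rules are concentrated in the sense of DKT. A rule is \textbf{degenerate} if each $P(\cdot|E)$ is a point mass at some state of $E$.

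\subsection{Ordered Surprises}

\begin{defin}\label{os}
A rule $P$ has an \textbf{OS representation} if there are measures $\mu_k:\Sigma\to[0,\infty]$, indexed by a linearly ordered set, such that for every $E\in\D$ the index $k(E)=\min\{k:\mu_k(E)>0\}$ exists, $\mu_{k(E)}(E)<\infty$, and
\[P(\cdot|E)=\BU(\mu_{k(E)},E).\]
\end{defin}

When $\D$ is finite, we may discard the unused indices and condition each $\mu_k$ on the union of the events with $k(E)=k$. This gives a finite list of probability measures, as in DKT. Unbounded measures are needed only on infinite domains.\footnote{Adding $\infty\cdot\sum_{j<k}\mu_j$ to each $\mu_k$, with $\infty\cdot0=0$, turns an OS representation into a dimensionally ordered family in the sense of R\'enyi (1956).}

\subsection{Conditional Probability Systems}

\begin{defin}
A rule $P$ is a \textbf{CPS} if, for all $F\subseteq E$ in $\D$,
\begin{equation}\label{chain}
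P(A|E)=P(A|F)\,P(F|E)\quad\text{for all measurable }A\subseteq F.
\end{equation}
\end{defin}

We say that $E,F\in\D$ \textbf{agree} if the restrictions of $P(\cdot|E)$ and $P(\cdot|F)$ to $E\cap F$ are linearly dependent. Equivalently,
\[P(A|E)\,P(B|F)=P(B|E)\,P(A|F)\quad\text{for all measurable }A,B\subseteq E\cap F.\]
For nested events, agreement is equivalent to \eqref{chain}. A rule is \textbf{pairwise consistent} if any two events in $\D$ agree.\footnote{Yang and Brandenburger (2026) call this Generalized Independence of Irrelevant Alternatives.} On every domain, a rule with an OS representation is pairwise consistent (see Lemma \ref{csaszar}), and a pairwise consistent rule is a CPS. Our two conditions reverse these two implications.

\begin{defin}\label{linked}
A domain is \textbf{linked} if, for all $E,F\in\D$ and distinct $x,y\in E\cap F$, there are events $E=G_0,G_1,\dots,G_r=F$ in $\D$ such that consecutive events are nested, in either direction, and
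\[\{x,y\}\subseteq G_i\subseteq E\cup F\quad\text{for every }i.\]
\end{defin}

Indices along a cycle of length $m$ are read modulo $m$.

\begin{defin}\label{hole}
A \textbf{hole} of length $m\ge3$ consists of distinct states $x_1,\dots,x_m$ and events $E_1,\dots,E_m\in\D$ with $x_i,x_{i+1}\in E_i$ that have the following property. Let $X=\{x_1,\dots,x_m\}$ and $U=E_1\cup\dots\cup E_m$. Then for every $G\in\D_U$ there is an $i$ with $G\cap X\subseteq\{x_i,x_{i+1}\}$.
\end{defin}

\begin{exm}[Alarms]
Let $S=\{o,a,b,c,d\}$. The domain $\{S,\{a,b\},\{b,c\},\{c,a\}\}$ is linked and has a hole. The domain $\{S,\{a,b,c\},\{a,b,d\}\}$ has no hole and is not linked. In neither case does the event $S$ help, since it contains a state outside the relevant union, and the DM may put all her probability there.
\end{exm}

To accommodate infinite domains we need one more notion. Two events in $\D$ \emph{cross} if they intersect and neither their intersection nor their union belongs to $\D$.

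\begin{defin}
A domain is \textbf{regular} if
\begin{itemize}
\item[(R1)] for every finite union $T$ of its events, $T$ or $\D_T$ is at most countable; and
\item[(R2)] there is no infinite sequence of crossing pairs with $E_1\cup F_1\supsetneq E_2\cup F_2\supsetneq\cdots$.
\end{itemize}
\end{defin}

Every finite domain is regular, as is every domain of finite events. If $S$ or $\D$ is countable, a domain closed under finite unions or under nonempty finite intersections is regular, because it has no crossing pairs.

\begin{theo}\label{main}
For a regular domain $\D$, the following are equivalent.
\begin{itemize}
\item[(i)] A rule on $\D$ is a CPS if and only if it has an OS representation.
\item[(ii)] Every degenerate CPS on $\D$ has an OS representation.
\item[(iii)] $\D$ is linked and has no hole.
\end{itemize}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold for every domain.
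\end{theo}

Part (ii) has a reading in choice theory. A degenerate CPS is a choice function that satisfies the contraction condition of Chernoff (1954), and it has an OS representation exactly when it maximizes a linear order.\footnote{Given a linear order, list the point masses from best to worst. Conversely, Lemma \ref{csaszar} applied to singletons shows that revealed preference is acyclic, so it extends to a linear order.} Thus (iii) also describes the regular domains on which that condition implies rationalizability.

The two parts of (iii) do separate jobs.

\begin{prop}\label{p-linked}
On a regular domain, every CPS is pairwise consistent if and only if the domain is linked.
\end{prop}

\begin{prop}\label{p-hole}
On a domain satisfying (R1), every pairwise consistent rule has an OS representation if and only if the domain has no hole.
\end{prop}

For Proposition \ref{p-linked}, we take events $E$ and $F$ that disagree about two states and have a minimal union. We collect the events that share the odds of $E$, and then recursively add events that ignore both states in favor of a state missing from an event already collected. Minimality implies that a linking sequence can never leave this collection, so it cannot reach $F$. For Proposition \ref{p-hole}, we show that a shortest cycle with inconsistent odds must be a hole.

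\subsection{Some Domains}

Sufficiency passes from subdomains to domains of any size.

\begin{cor}\label{large}
Let $\D$ be any domain. If every finite subfamily of $\D$ lies in a regular, linked subdomain with no hole, then every CPS on $\D$ has an OS representation.
\end{cor}

A domain closed under finite unions is linked, by the sequence $E,E\cup F,F$, and it has no hole, because $U\in\D$. Since finitely many events have only finitely many unions, Corollary \ref{large} contains the union-closed theorem of Cs\'asz\'ar and R\'enyi, and hence DKT's theorem. Theorem \ref{main} also settles domains that are not closed under unions.

\begin{prop}\label{examples}
Let $S$ be finite.
\begin{itemize}
\item[(a)] Let $\D=\{E:|E|\in I\}$, where $\varnothing\ne I\subseteq\{2,\dots,|S|\}$, and let $k=\min I$. Then CPS and OS are equivalent on $\D$ if and only if $k=|S|$ or $k+1\in I$.
\item[(b)] Let $S=S_1\times\dots\times S_d$, where $d\ge2$ and each $|S_i|\ge2$, and let $\D$ consist of all nonempty product sets. Then CPS and OS are equivalent on $\D$ if and only if $d=2$ and some $|S_i|=2$.
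\end{itemize}
\end{prop}

For instance, the chain rule between events of sizes ten and eleven yields an OS representation on those events, however many states there are.

\section{Testing for Ordered Surprises}

Throughout this section $S$ is finite. We first ask how much of the chain rule is needed. A \textbf{test} is a set $\Gamma$ of pairs $(F,E)$ of events in $\D$ with $F\subsetneq E$. It is \textbf{sufficient} if every rule that satisfies \eqref{chain} for the pairs in $\Gamma$ has an OS representation. The domain is \textbf{$\Gamma$-linked} if the sequences in Definition \ref{linked} can be chosen so that each two consecutive events form, in some order, a pair in $\Gamma$.

\begin{theo}\label{tests}
Let $S$ be finite. A test $\Gamma$ is sufficient if and only if $\D$ is $\Gamma$-linked and has no hole.
\end{theo}

\begin{cor}\label{three}
Let $\D$ be the complete domain on $n\ge3$ states. A test $\Gamma$ is sufficient if and only if, for every $E$ with $|E|\ge3$ and all distinct $x,y\in E$, there is $(F,E)\in\Gamma$ with $x,y\in F$. The smallest sufficient tests have
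\[3\left(2^n-1-n-\binom n2\right)\]
pairs, out of the $3^n-2^{n+1}+1$ pairs in the definition of a CPS.
\end{cor}

Holes remain informative when the equivalence fails. If $P$ has no OS representation, its \textbf{violation size} is the least number of events in a subdomain on which it has none. We write $P(x|E)$ for $P(\{x\}|E)$.

\begin{theo}\label{size}
Let $S$ be finite.
\begin{itemize}
\item[(a)] Some CPS on $\D$ has violation size $2$ if and only if $\D$ is not linked. For $m\ge3$, some CPS on $\D$ has violation size $m$ if and only if $\D$ has a hole of length $m$.
\item[(b)] A pairwise consistent rule has an OS representation if and only if every hole satisfies $\prod_iP(x_i|E_i)=\prod_iP(x_{i+1}|E_i)$.
\end{itemize}
\end{theo}

Linkedness can be checked in polynomial time, by one graph search for each $E,F,x,y$. The search for holes is harder.

\begin{theo}\label{hard}
Given a finite set $S$ and a list of the events in $\D$, deciding whether every CPS on $\D$ has an OS representation is coNP-complete. This remains true for linked domains.
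\end{theo}

\section{The Role of Regularity}

Neither part of regularity can be omitted from Theorem \ref{main}. Each example below is a linked domain that has no hole, satisfies one of (R1) and (R2), and carries a CPS with no OS representation.

\begin{exm}[Without (R1)]
Let $S=[0,1]$ with its Borel sets. Let $\D$ consist of the nonempty finite sets, $E=[0,2/3]$, and $F=[1/3,1]$. Only $E$ and $F$ cross, so (R2) holds. The domain is linked through $\{x,y\}$, and it has no hole because $X\in\D$. Let $P$ be uniform on each finite set and on $E$, and let it have density proportional to $s$ on $F$. This is a CPS, but $E$ and $F$ do not agree.
\end{exm}

\begin{exm}[Without (R2)]
Let $S=\mathbb N\times\{0,1\}$, so that (R1) holds. Write $s'$ for the state that differs from $s$ only in the second coordinate. Call $s$ \emph{unmatched} in $E$ if $s\in E$ and $s'\notin E$. Let $\D$ consist of the cofinite sets with exactly one unmatched state, and let $P(\cdot|E)$ be the point mass at that state. A state unmatched in $E$ is unmatched in every subset of $E$ that contains it, so $P$ is a CPS. For $t\notin\{s,s'\}$, the events $S\setminus\{s\}$ and $S\setminus\{t\}$ disagree about $s'$ and $t'$.

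To see that $\D$ is linked, take $E,F,x,y$, put $T=E\cup F$, and choose $w$ with $w,w'\in(E\cap F)\setminus\{x,y\}$. A state unmatched in $T$ is unmatched in $E$ or in $F$, so there are at most two such states. If there is exactly one, use $E,T,F$. If there is none, use
\[E,\quad E\setminus\{w,w'\},\quad T\setminus\{w\},\quad F\setminus\{w,w'\},\quad F.\]
If there are two, they are some $a\in E\setminus F$ and $b\in F\setminus E$, and we use
\[E,\quad T\setminus\{b\},\quad T\setminus\{a,b,w\},\quad T\setminus\{a\},\quad F.\]

Now suppose there is a hole, and let $N$ be the finite set of states unmatched in its union $U$. No event in $\D_U$ contains two states of $N$. Any finite $Y\subseteq U$ with $|Y\cap N|\le1$ lies in an event of $\D_U$: remove $N\setminus Y$ from $U$ and, if $Y\cap N=\varnothing$, remove one more state outside $Y$. If $m=3$, any two states of $X$ share an event in $\D_U$, so $|X\cap N|\le1$ and $X$ lies in an event of $\D_U$. If $m\ge4$, neither $\{x_1,x_3\}$ nor $\{x_2,x_4\}$ lies in an event of $\D_U$, so $x_1,x_2\in N\cap E_1$. Both cases are contradictory.
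\end{exm}

\section{Concluding Remarks}

On regular domains, and in particular on all finite ones, the chain rule characterizes Ordered Surprises exactly when the domain is linked and has no hole. Linkedness extends the chain rule to pairs of events that are not nested, and the absence of holes extends it from pairs to cycles. Both conditions can be assessed before any beliefs are elicited.

For domains that are not regular we have a necessary condition (Theorem \ref{main}) and a sufficient one (Corollary \ref{large}), but not a characterization. We leave that case open.

\appendix

\section{Proofs}

\subsection{Preliminary Lemmas}

A rule satisfies condition $(C_m)$ if, for all $E_1,\dots,E_m\in\D$ and all measurable $A_i\subseteq E_{i-1}\cap E_i$,
\[\prod_{i=1}^mP(A_i|E_i)=\prod_{i=1}^mP(A_{i+1}|E_i).\]
Condition $(C_1)$ is trivial, and $(C_2)$ is pairwise consistency. The first lemma is the criterion of Cs\'asz\'ar (1955). We include a proof in the form that we need.

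\begin{lem}\label{csaszar}
On any domain, a rule has an OS representation if and only if it satisfies $(C_m)$ for every $m$.
\end{lem}

\begin{proof}
($\Rightarrow$) If the left side of $(C_m)$ is positive, then $\mu_{k(E_i)}(E_{i-1})>0$, so $k(E_{i-1})\le k(E_i)$ for every $i$. If the right side is positive, then likewise $k(E_{i+1})\le k(E_i)$ for every $i$. In either case all the indices equal some $k$, and both sides equal $\prod_i\mu_k(A_i)/\prod_i\mu_k(E_i)$. Otherwise both sides are zero.

($\Leftarrow$) Put $q(E,F)=P(E\cap F|E)$, and draw an arrow from $E$ to $F$ if $q(E,F)>0$. Partition $\D$ into classes of mutually reachable events. Apply $(C_m)$ to a closed path of arrows, with $A_i=E_{i-1}\cap E_i$. It shows that the reverse arrows are present and that the ratios $q(E_i,E_{i+1})/q(E_{i+1},E_i)$ have product one.

Fix a class $C$ and a base event in it. For $F\in C$, let $w(F)>0$ be the product of these ratios along a path from the base event to $F$. Appending a fixed return path shows that $w(F)$ does not depend on the path. Hence
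\[w(E)\,q(E,F)=w(F)\,q(F,E)\quad\text{for all }E,F\in C,\]
where both sides vanish if there is no arrow. Let $\nu_E=w(E)P(\cdot|E)$. On $E\cap F$, the measures $\nu_E$ and $\nu_F$ have equal total mass and are linearly dependent by $(C_2)$. So they coincide there.

For each finite $\mathcal E\subseteq C$ there is therefore a unique measure that vanishes outside $\bigcup\mathcal E$ and equals $\nu_E$ on each $E\in\mathcal E$. These measures increase with $\mathcal E$, so their setwise supremum $\mu_C$ is a measure. It equals $\nu_E$ on each $E\in C$. Moreover, if $F\in\D$ and $\mu_C(F)>0$, then $\nu_E(F)>0$ for some $E\in C$, so $F$ is reachable from $C$.

Reachability partially orders the classes. Extend it to a linear order in which each class precedes all other classes from which it is reachable. For $F\in\D$, the first $C$ with $\mu_C(F)>0$ is then the class of $F$. For this class, $\mu_C(F)=w(F)<\infty$ and $\BU(\mu_C,F)=P(\cdot|F)$.
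\end{proof}

The next lemma allows us to argue state by state.

\begin{lem}\label{density}
Let $P$ be a rule on a domain satisfying (R1), and let $T$ be a finite union of events in $\D$. There is a $\sigma$-finite measure $\lambda$ on $T$ for which the measures $P(\cdot|G)$, $G\in\D_T$, have densities $p_G:T\to[0,\infty)$ with two properties. First, $p_G$ vanishes outside $G$. Second, $E,F\in\D_T$ agree if and only if the functions $p_E$ and $p_F$ are linearly dependent on $E\cap F$.
\end{lem}

\begin{proof}
If $T$ is at most countable, use counting measure. Otherwise $\D_T$ is at most countable. Let $\lambda$ be a mixture of the measures $P(\cdot|G)$, $G\in\D_T$, with positive weights, and choose finite densities $p_G$ that vanish outside $G$. For each agreeing pair, a nontrivial linear relation between the densities holds on the intersection outside a $\lambda$-null set. Set all densities to zero on the union of these countably many null sets. The relations now hold at every point. Conversely, a relation between densities integrates to one between measures.
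\end{proof}

The following is the key step. Its induction is modeled on confluence arguments for rewriting systems, which go back to Church and Rosser (1936).

\begin{lem}\label{key}
Let $P$ be a rule on a domain satisfying (R1). Suppose $E,F\in\D$ disagree, while any two events of $\D$ whose union is a proper subset of $T=E\cup F$ agree. Then there are distinct $x,y\in E\cap F$ such that every finite sequence from $E$ to $F$ in
\[\HH=\{G\in\D:\{x,y\}\subseteq G\subseteq T\}\]
has two consecutive events that disagree.
\end{lem}

\begin{proof}
Take densities on $T$ from Lemma \ref{density}. Since $p_E$ and $p_F$ are linearly independent on $E\cap F$, there are distinct $x,y\in E\cap F$ such that, writing $r_G=(p_G(x),p_G(y))$, the vectors $r_E$ and $r_F$ are linearly independent. Define
\begin{align*}
\B_0&=\{G\in\HH: r_G\text{ is a positive multiple of }r_E\},\\
\B_{k+1}&=\{G\in\HH: r_G=0\text{ and }p_G(t)>0\text{ for some }H\in\B_k\text{ and }t\in T\setminus H\},
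\end{align*}
and let $\B=\bigcup_{k\ge0}\B_k$. Then $E\in\B$ and $F\notin\B$. It suffices to prove the following claim: \emph{if $G\in\B_k$ and $G'\in\HH$ agrees with $G$, then $G'\in\B$.} We use induction on $k$.

\textbf{Case 1:} $p_{G'}$ vanishes on $G\cap G'$. Then $r_{G'}=0$. As $p_{G'}$ is not identically zero, it is positive at some $t\in T\setminus G$. Hence $G'\in\B_{k+1}$.

\textbf{Case 2:} $p_{G'}$ is not identically zero on $G\cap G'$. By agreement, $p_G=\alpha p_{G'}$ on $G\cap G'$ for some $\alpha\ge0$. In particular, $r_G=\alpha r_{G'}$. If $k=0$, then $r_G\ne0$, so $\alpha>0$ and $G'\in\B_0$.

If $k\ge1$, then $r_G=0$, and there are $H\in\B_{k-1}$ and $t\in T\setminus H$ with $p_G(t)>0$. Suppose first that $t\in G'$. Then $t\in G\cap G'$, so $\alpha>0$ and $p_{G'}(t)>0$. Thus $r_{G'}=0$ and $G'\in\B_k$. Suppose instead that $t\notin G'$. Then $H\cup G'\subseteq T\setminus\{t\}$, so $H$ and $G'$ agree. The induction hypothesis, applied to $H$ and $G'$, gives $G'\in\B$.
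\end{proof}

Now fix $T$ and densities as in Lemma \ref{density}. There is a \emph{step} $x\to y$ through $G\in\D_T$ whenever $x,y\in G$ and $p_G(x)>0$. We allow $x=y$. The \emph{weight} of the step is $p_G(y)/p_G(x)$, which may be zero. The weight of a walk is the product of the weights of its steps, and a closed walk is \emph{balanced} if its weight is one.

All closed walks with $m$ steps are balanced if and only if
\begin{equation}\label{point}
\prod_{i=1}^mp_{E_i}(x_i)=\prod_{i=1}^mp_{E_i}(x_{i+1})\quad\text{for all }E_i\in\D_T\text{ and }x_i\in E_{i-1}\cap E_i.
\end{equation}
Indeed, if either side is positive, the states form a closed walk in one of the two directions, and its weight is the other side divided by the positive one. In particular, closed walks with one step are balanced, and so are those with two steps if $P$ is pairwise consistent.

\begin{lem}\label{short}
Let $x_1\to x_2\to\dots\to x_m\to x_1$ be a shortest unbalanced closed walk, where $x_i\to x_{i+1}$ is a step through $E_i$. If $m\ge3$, these states and events form a hole of $\D$.
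\end{lem}

\begin{proof}
The states are distinct, since otherwise the walk splits into two shorter closed walks, both balanced. Define $X$ and $U\subseteq T$ as in Definition \ref{hole}, and suppose that for some $G\in\D_U$ the set $G\cap X$ lies in no consecutive pair. The states of $G\cap X$ then cut the walk into segments, each with at most $m-2$ steps.

We first show that $p_G$ is positive somewhere on $X$. Choose $z$ with $p_G(z)>0$. Since $G\subseteq U$, we have $z\in E_l$ for some $l$. Let $x_j\in G$ be the first state of the segment that contains the step $x_l\to x_{l+1}$. The part of the walk from $x_j$ to $x_l$ has at most $m-3$ steps. Append $x_l\to z$ through $E_l$ and $z\to x_j$ through $G$. The resulting closed walk has at most $m-1$ steps, so it is balanced. Its last step therefore has nonzero weight, and $p_G(x_j)>0$.

Next, take any segment, from $u$ to $v$ say, with $p_G(v)>0$. Appending $v\to u$ through $G$ gives a closed walk with at most $m-1$ steps, which is balanced. Hence $p_G(u)>0$, and the segment has weight $p_G(v)/p_G(u)$. Starting with the segment that ends at $x_j$ and moving backward, we obtain this formula for every segment. The weights telescope to one, contradicting the choice of the walk.
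\end{proof}

The last lemma supplies the counterexamples.

\begin{lem}\label{bad}
Let $\D$ be any domain.
\begin{itemize}
\item[(a)] If $\D$ is not linked, some degenerate CPS is not pairwise consistent. More generally, if $\Gamma$ is a set of nested pairs and $\D$ is not $\Gamma$-linked, some degenerate rule satisfies \eqref{chain} on $\Gamma$ and is not pairwise consistent.
\item[(b)] If $\D$ has a hole of length $m$, some degenerate, pairwise consistent rule has violation size $m$.
\end{itemize}
\end{lem}

\begin{proof}
Fix a well-ordering of $S$, to which all minima refer. We specify a degenerate rule by the state $c(G)\in G$ that receives probability one. For $G'\subseteq G$, the chain rule says that $c(G)\in G'$ implies $c(G')=c(G)$.

(a) The first statement is the case in which $\Gamma$ contains all strictly nested pairs. Let $E,F,x,y$ witness that $\D$ is not $\Gamma$-linked. Put $T=E\cup F$ and $\HH=\{G\in\D_T:x,y\in G\}$. Let $\HH_0$ be the component of $E$ in the undirected graph on $\HH$ whose edges are the pairs in $\Gamma$. Then $F\notin\HH_0$. Set
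\[c(G)=\begin{cases}
\min(G\setminus T)&\text{if }G\not\subseteq T,\\
x&\text{if }G\in\HH_0,\\
y&\text{if }G\in\HH\setminus\HH_0,\\
s&\text{if }G\subseteq T\text{ and }G\cap\{x,y\}=\{s\},\\
\min G&\text{if }G\subseteq T\setminus\{x,y\}.
\end{cases}\]
Let $(G',G)\in\Gamma$ and $c(G)\in G'$. If $G\notin\HH$, then $G'$ falls under the same line as $G$, and $c(G')=c(G)$. If $G\in\HH$, then either $G'$ lies in the same component of $\HH$, or $G'\cap\{x,y\}=\{c(G)\}$. Again $c(G')=c(G)$. But $c(E)=x$ and $c(F)=y$, so $E$ and $F$ disagree.

(b) Set
\[c(G)=\begin{cases}
\min(G\setminus U)&\text{if }G\not\subseteq U,\\
x_i&\text{if }G\subseteq U\text{ and }G\cap X\text{ is }\{x_i\}\text{ or }\{x_i,x_{i+1}\},\\
\min G&\text{if }G\subseteq U\setminus X.
\end{cases}\]
These cases are exhaustive by the definition of a hole, and unambiguous because $m\ge3$. We have $c(E_i)=x_i$. With $A_i=\{x_i\}$, the two sides of $(C_m)$ are $1$ and $0$. So the rule has no OS representation on $\{E_1,\dots,E_m\}$.

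For each $j$, let $<_j$ be the well-ordering that lists $S\setminus U$ first, then $x_{j+1},x_{j+2},\dots,x_j$, and then $U\setminus X$, with the first and last blocks in their original order. The state $c(G)$ is the $<_j$-least element of $G$ unless $G\subseteq U$ and $G\cap X=\{x_j,x_{j+1}\}$. Each event is exceptional for at most one $j$. Given fewer than $m$ events, choose a $j$ for which none is exceptional. The point masses, ordered by $<_j$, are an OS representation on those events. Thus the violation size is $m$. Since $m\ge3$, any two events agree.
\end{proof}

\subsection{Proof of Proposition \ref{p-linked}}

($\Rightarrow$) This is Lemma \ref{bad}(a).

($\Leftarrow$) Let $P$ be a CPS. We first note that events $E,F$ that do not cross must agree. This is trivial if they are disjoint. If $H=E\cap F\in\D$, both restrictions are multiples of $P(\cdot|H)$. If $H=E\cup F\in\D$, then
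\[P(E|H)\,P(A|E)=P(A|H)=P(F|H)\,P(A|F)\quad\text{for measurable }A\subseteq E\cap F,\]
and this relation is nontrivial because $P(E|H)+P(F|H)\ge1$.

Suppose some pair disagrees. All such pairs cross, so by (R2) we can choose one, $E$ and $F$, whose union is minimal under inclusion. Take $x,y$ from Lemma \ref{key}. Linkedness gives a sequence from $E$ to $F$ in $\HH$ whose consecutive events are nested and hence agree. This contradicts the lemma.\qed

\subsection{Proof of Proposition \ref{p-hole}}

($\Rightarrow$) This is Lemma \ref{bad}(b).

($\Leftarrow$) Let $P$ be pairwise consistent. Fix $E_1,\dots,E_m\in\D$ and take densities on their union $T$. Closed walks with one or two steps are balanced. Since there is no hole, Lemma \ref{short} implies that all closed walks are balanced, so \eqref{point} holds. Integrating it over $A_1\times\dots\times A_m$ with respect to $\lambda^{\otimes m}$ gives $(C_m)$. Lemma \ref{csaszar} now yields an OS representation.\qed

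\subsection{Proof of Theorem \ref{main} and Corollary \ref{large}}

Clearly (i) implies (ii). If (iii) fails, Lemmas \ref{csaszar} and \ref{bad} give a degenerate CPS with no OS representation, so (ii) implies (iii). Neither step uses regularity. If $\D$ is regular and (iii) holds, every CPS is pairwise consistent by Proposition \ref{p-linked} and has an OS representation by Proposition \ref{p-hole}. Conversely, a rule with an OS representation satisfies $(C_2)$ and is therefore a CPS. This proves (i).

For the corollary, each instance of $(C_m)$ involves finitely many events. They lie in a subdomain on which the CPS has an OS representation by the theorem, so the instance holds. Apply Lemma \ref{csaszar} to $\D$.\qed

\subsection{Proof of Proposition \ref{examples}}

We check condition (iii) of Theorem \ref{main}.

(a) If $k=|S|$, there is only one event and (iii) holds. Suppose $k<|S|$ and $k+1\notin I$. Inside a set of $k+1$ states, the only events are its $k$-element subsets. They form a hole if $k=2$, and any two of them violate linkedness if $k\ge3$.

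Suppose $k+1\in I$. Given $E,F,x,y$, shrink $E$ and $F$ to $k$-element sets containing $x$ and $y$. Pass from one to the other by exchanging one state at a time, each time adding the new state before deleting the old one. So $\D$ is linked. The union $U$ of a hole would have at least $\max\{k,3\}$ states, and $\max\{k,3\}\in I$. Some event in $\D_U$ would then contain three states of $X$. So there is no hole.

(b) The domain is closed under nonempty intersections, so it is linked by $E,E\cap F,F$. If $d=2$ and both factors have at least three elements, consider the cycle
\[(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2).\]
If $d\ge3$, fix all coordinates after the third and consider the cycle
\[100,\ 110,\ 010,\ 011,\ 001,\ 101.\]
In both cases the only nonempty product sets inside these six states are singletons and consecutive pairs. The consecutive pairs therefore form a hole.

It remains to treat $d=2$ and $S_1=\{1,2\}$. Suppose there is a hole, and write its union as $(\{1\}\times U_1)\cup(\{2\}\times U_2)$. Each $E_i$ lies in one of the product sets $\{1\}\times U_1$, $\{2\}\times U_2$, and $S_1\times(U_1\cap U_2)$. None of these contains $E_i$ for two different indices $i$, as it would be an event in $\D_U$ with three states of $X$. Hence $m=3$, and each of the three sets contains one $E_i$. The events of a hole of length three intersect pairwise, but the first two sets are disjoint, a contradiction.\qed

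\subsection{Proof of Theorem \ref{tests} and Corollary \ref{three}}

($\Rightarrow$) This follows from Lemmas \ref{csaszar} and \ref{bad}.

($\Leftarrow$) Let $P$ satisfy \eqref{chain} on $\Gamma$, so that the pairs in $\Gamma$ agree. If some pair of events disagrees, choose one with a union of least cardinality. Lemma \ref{key} then contradicts $\Gamma$-linkedness. Hence $P$ is pairwise consistent, and Proposition \ref{p-hole} applies.

For the corollary, recall that the complete domain has no hole. Under the stated condition, every event containing $x$ and $y$ is joined to $\{x,y\}$ by a decreasing sequence of pairs in $\Gamma$, so $\D$ is $\Gamma$-linked. Conversely, if $|E|\ge3$, a sequence linking $E$ to $\{x,y\}$ stays inside $E$. Its first step is a pair $(F,E)\in\Gamma$ with $x,y\in F$.

Two proper subsets of $E$ cannot cover all its pairs of states, since some pair meets both of their complements. Three distinct subsets of size $|E|-1$ do cover all pairs. Thus the minimum is three pairs for each of the $2^n-1-n-\binom n2$ events with at least three states. Finally, there are $3^n$ pairs $F\subseteq E\subseteq S$, of which $2^{n+1}-1$ have $F=\varnothing$ or $F=E$.\qed

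\subsection{Proof of Theorem \ref{size}}

Use the densities $p_G(x)=P(x|G)$. Then \eqref{point} is equivalent to $(C_m)$. By Lemma \ref{csaszar}, a rule has an OS representation on a subdomain exactly when all closed walks through its events are balanced.

We claim that the violation size $v$ equals the length $m^*$ of a shortest unbalanced closed walk. Clearly $v\le m^*$. For the converse, take $v$ events on which there is no representation, and a shortest unbalanced closed walk through them. Suppose $E_i=E_j$ with $i\ne j$. Replace the steps $x_i\to x_{i+1}$ and $x_j\to x_{j+1}$ by $x_i\to x_{j+1}$ and $x_j\to x_{i+1}$, through the same event. This splits the walk into two shorter closed walks whose weights multiply to the original weight. One of them is unbalanced, a contradiction. So no event is used twice, and $m^*\le v$.

(a) By the claim, the violation size is $2$ exactly when pairwise consistency fails. The first statement thus follows from Proposition \ref{p-linked}. A violation size $m\ge3$ gives a hole of length $m$ by the claim and Lemma \ref{short}. The converse is Lemma \ref{bad}(b).

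(b) The identities are necessary by Lemma \ref{csaszar}. If a pairwise consistent rule has no representation, a shortest unbalanced closed walk has at least three steps. By Lemma \ref{short} it is a hole, and the identity fails on it.\qed

\subsection{Proof of Theorem \ref{hard}}

By Theorem \ref{main}, a negative instance is certified by a hole or by a quadruple $E,F,x,y$ that violates linkedness. Either can be verified in polynomial time, so the problem is in coNP.

For hardness we use satisfiability with at most three literals per clause, which is NP-complete (Karp, 1972). Take a formula with $n\ge3$ nonempty clauses. Let $L_i$ be the set of literal occurrences in clause $i$, and let $L$ be the disjoint union of these sets. Call $M\subseteq L$ \emph{contradictory} if it contains occurrences of a variable and of its negation. Let $Z=\{z_1,\dots,z_n\}$ be new states, indexed modulo $n$, and let $S=Z\cup L$. The domain has two kinds of events:
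\begin{itemize}
\item \emph{small events of index $i$}: the sets $\{z_i,z_{i+1}\}\cup M$ with $\varnothing\ne M\subseteq L_i$;
\item \emph{large events}: the sets $Z\cup M$ with $M\subseteq L$ contradictory and $|M|\le6$.
\end{itemize}
These events can be listed in polynomial time.

\textbf{Step 1.} (The domain is linked.) Let $E,F$ share distinct states $x,y$. If both are small, they have the same index, and $E\cup F\in\D$. Otherwise $E\cup F$ contains $Z$ and a contradictory pair. By adding these states, a small event inside $E\cup F$ can be enlarged to a large event inside $E\cup F$. So it suffices to join two large events $E',F'\subseteq E\cup F$ that contain $x$ and $y$. Choose contradictory pairs $N\subseteq E'$ and $N'\subseteq F'$, put $Y=Z\cup\{x,y\}$, and use
\[E'\ \supseteq\ Y\cup N\ \subseteq\ Y\cup N\cup N'\ \supseteq\ Y\cup N'\ \subseteq\ F'.\]

\textbf{Step 2.} (A satisfying assignment gives a hole.) Choose a true literal $\ell_i\in L_i$ for each $i$, and let $E_i=\{z_i,z_{i+1},\ell_i\}$. The union of these events contains no contradictory pair, so they are the only events inside it. With the states $z_1,\dots,z_n$, they form a hole.

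\textbf{Step 3.} (A hole gives a satisfying assignment.) Let $E_1,\dots,E_m$ be the events of a hole with union $U$. If $U$ contained a large event, any three states of $U$ would lie in a large event inside $U$, which is impossible. So $U$ contains no large event, and all $E_i$ are small. They have distinct indices, since the union of two with the same index would be an event in $\D_U$ containing three states of $X$. Consecutive events intersect, so their indices are adjacent modulo $n$. The indices thus form a cycle of length $m\ge3$ in the $n$-cycle, and all $n$ indices occur. Consequently $Z\subseteq U$ and $U$ meets every $L_i$. Since $U$ contains no large event, $U\cap L$ is not contradictory. Making its literals true satisfies the formula.

By Theorem \ref{main}, every CPS on this linked domain has an OS representation if and only if the formula is unsatisfiable.\qed

\section*{References}
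\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Al\'os-Ferrer, C. and M. Mihm (2025): ``A Characterization of the Luce Choice Rule for an Arbitrary Collection of Menus,'' \emph{Journal of Economic Theory}, 223.

Caradonna, P. P. (2020): ``How Strong Is the Weak Axiom,'' working paper.

Cerreia-Vioglio, S., P. O. Lindberg, F. Maccheroni, M. Marinacci, and A. Rustichini (2021): ``A Canon of Probabilistic Rationality,'' \emph{Journal of Economic Theory}, 196.

Chernoff, H. (1954): ``Rational Selection of Decision Functions,'' \emph{Econometrica}, 22, 422--443.

Church, A. and J. B. Rosser (1936): ``Some Properties of Conversion,'' \emph{Transactions of the American Mathematical Society}, 39, 472--482.

Cs\'asz\'ar, \'A. (1955): ``Sur la structure des espaces de probabilit\'e conditionnelle,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 6, 337--361.

Dominiak, A., M. Kovach, and G. Tserenjigmid (2022): ``Ordered Surprises and Conditional Probability Systems,'' arXiv:2208.02533.

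Dominiak, A., M. Kovach, and G. Tserenjigmid (2023): ``Inertial Updating,'' arXiv:2303.06336.

Karp, R. M. (1972): ``Reducibility among Combinatorial Problems,'' in \emph{Complexity of Computer Computations}, Plenum Press, 85--103.

Myerson, R. B. (1986): ``Multistage Games with Communication,'' \emph{Econometrica}, 54, 323--358.

R\'enyi, A. (1955): ``On a New Axiomatic Theory of Probability,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 6, 285--335.

R\'enyi, A. (1956): ``On Conditional Probability Spaces Generated by a Dimensionally Ordered Set of Measures,'' \emph{Theory of Probability and Its Applications}, 1, 55--64.

Rodrigues-Neto, J. A., M. Ryan, and J. Taylor (2024a): ``Cycle Conditions for `Luce Rationality','' Auckland University of Technology Economics Working Paper 2024/03.

Rodrigues-Neto, J. A., M. Ryan, and J. Taylor (2024b): ``A Stricter Canon: General Luce Models for Arbitrary Menu Sets,'' Auckland University of Technology Economics Working Paper 2024/04.

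Siniscalchi, M. (2022): ``Structural Rationality in Dynamic Games,'' \emph{Econometrica}, 90, 2437--2469.

Spohn, W. (1986): ``The Representation of Popper Measures,'' \emph{Topoi}, 5, 69--74.

Yang, E. and A. Brandenburger (2026): ``A Conditional Probability Hierarchy for Stochastic Choice,'' arXiv:2607.19511.

\endgroup

\end{document}
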